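# Minimax Regret in Mixing Markov Decision Processes with Unobserved Adversarial Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning along one trajectory of a Markov decision process whose transition kernels and losses are chosen by an oblivious adversary, subject only to uniform mixing with time $\tau$. If each kernel is revealed after it is used, regret $O(\sqrt{T\log N})$ against $N$ policies is known to be achievable. We determine the minimax regret when the kernels are never revealed. With $A$ actions, and up to a factor $T^{o(1)}$, it equals
$$\min\big\{N^{1/3}T^{2/3},\ (\log N)^{\beta}\,T^{1-\beta},\ T\big\},\qquad \beta=\frac1{3+\tau\log A}.$$
Against all stationary policies on $S$ states, it equals $S^\beta T^{1-\beta+o(1)}$ for $C\log T\le S\le T$. Thus mixing makes the problem learnable with polynomial dependence on the number of states, but the mixing time must appear in the exponent. The lower bound holds even for a fixed and known loss function. It rests on a game that charges the learner for changing an earlier decision, although the state has long since forgotten that decision.

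## 1 Introduction

Many sequential decision problems have dynamics that change for reasons the decision maker cannot see. The response to a recommendation drifts with outside events, and the effect of a routing decision depends on other traffic. In a stochastic game, the transitions faced by one player depend on the moves of the others. In such problems it is natural to avoid modeling the changes, and to ask for performance close to that of the best fixed policy in hindsight.

Guarantees that allow arbitrary changes in the dynamics come in two main forms. The first assumes that the system mixes, and that the learner is shown the entire transition kernel after every step. Regret of order $\sqrt T$ is then possible (Abbasi-Yadkori et al., 2013). However, this feedback describes the effect of every action in every state, and it is rarely available. The second lets the learner see only its own trajectory, but restarts the system every $H$ steps. Here the minimax regret is exponential in $H$, and it has recently been characterized (Tian et al., 2021; Schlisselberg et al., 2026; Wang et al., 2026).

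This leaves the case of a system that mixes, is never restarted, and is seen only through the learner's trajectory. Is sublinear regret possible there without exponential dependence on the number of states, and at what rate? To our knowledge, neither question had been answered. The best guarantee we know of comes from treating each policy as a bandit arm and playing in batches (Arora et al., 2012). With $S$ states and $A$ actions, this gives regret of order $A^{S/3}T^{2/3}$. We answer both questions, with upper and lower bounds whose exponents match for every mixing time and every number of actions.

### 1.1 Learning under Changing Dynamics

Let $\mathcal X$ be a finite state space, and let $[A]=\{1,\dots,A\}$ be the set of actions, with $A\ge2$. A policy $\pi$ assigns probabilities $\pi(a\mid x)$ to the actions in each state. We write $P^\pi$ for the transition matrix obtained by combining a kernel $P$ with $\pi$.

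**Model 1** (Unobserved adversarial transitions). An environment consists of an initial state, kernels $P_t(\cdot\mid x,a)$ and losses $\ell_t:\mathcal X\times[A]\to[0,1]$, all fixed before play begins. At step $t=1,\dots,T$, the learner sees the state $X_t$, chooses an action $a_t$ and sees the number $\ell_t(X_t,a_t)$. The next state is drawn from $P_t(\cdot\mid X_t,a_t)$.

We impose the uniform mixing condition of Even-Dar et al. (2009) and Abbasi-Yadkori et al. (2013).

**Assumption 1.** For a known $\tau>0$ and $\rho=e^{-1/\tau}$, all steps $t$, policies $\pi$ and distributions $f,f'$ on $\mathcal X$ satisfy
$$\|fP_t^\pi-f'P_t^\pi\|_{\rm TV}\le\rho\,\|f-f'\|_{\rm TV}.$$

A sufficient condition, which our hard instances will satisfy, is that there are distributions $\nu_t$ with
$$P_t(\cdot\mid x,a)\ge(1-\rho)\,\nu_t(\cdot)\qquad\text{for all }t,x,a.\tag{1}$$

Let $\mu_t(\pi)$ be the expected loss at step $t$ when $\pi$ is followed from the start. The regret against a known class of policies $\Pi$ is
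$$\mathbb E\sum_{t=1}^T\ell_t(X_t,a_t)-\min_{\pi\in\Pi}\sum_{t=1}^T\mu_t(\pi).$$
The minimax regret of $\Pi$ is the infimum over learners of the largest regret among environments satisfying Assumption 1. We write $\mathcal R_N(T)$ for its supremum over all finite state spaces and all classes of at most $N$ policies. We write $\mathcal R^{\rm tab}_S(T)$ for its value when $\Pi$ consists of all deterministic policies on $S$ states.

Throughout, $A$ and $\tau$ are fixed and logarithms are natural. The letter $C$ denotes positive constants that depend only on $A$ and $\tau$. Define
$$\beta=\frac1{3+\tau\log A},\qquad \Psi(T,N)=\min\big\{N^{1/3}T^{2/3},\ (\log N)^\beta T^{1-\beta},\ T\big\}.$$

Our main finding is that $\mathcal R_N(T)=\Psi(T,N)\,T^{o(1)}$, uniformly in $N\ge2$. We also show that $\mathcal R_S^{\rm tab}(T)=S^\beta T^{1-\beta+o(1)}$ for $C\log T\le S\le T$. In particular, regret $\mathrm{poly}(S)\,T^{2/3}$ is impossible however quickly the system mixes. Moreover, no single $c>0$ gives regret $\mathrm{poly}(S)\,T^{1-c}$ for all mixing times, even if the polynomial may depend on $\tau$.

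Section 2 gives the upper bound, which is a short combination of known tools. Section 3 gives the lower bound, which is our main technical contribution. Section 3.2 shows that the exponent improves if the actions recommended by the policies do not depend on the learner's behavior.

### 1.2 Related Work

Even-Dar et al. (2009) studied Markov decision processes (MDPs) with adversarial losses and a fixed, known kernel. Neu et al. (2010) extended this to bandit feedback on the losses. For changing kernels, Yu and Mannor (2009) and Jin et al. (2023) give bounds that grow with the amount of change and can be linear in $T$. The closest work to ours is Abbasi-Yadkori et al. (2013). They use the same adversary, mixing condition and benchmark, but reveal $P_t$ and $\ell_t$ after each step, and they obtain regret $(4+2\tau^2)\sqrt{T\log N}+\log N$.

In the episodic setting, Tian et al. (2021) and Liu et al. (2022) prove lower bounds exponential in the episode length when transitions are not revealed. Schlisselberg et al. (2026) give nearly matching bounds against Markov policies, and Wang et al. (2026) do so against history-dependent policies. We borrow from this literature the device of hiding part of the state by relabeling it at random. For a fixed episode length these rates are of order $\sqrt T$, because restarts let the learner change policy for free.

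Without restarts, changing policy has a cost. Dekel et al. (2014) show that $N$-armed bandits with switching costs have regret $\widetilde\Theta(N^{1/3}T^{2/3})$, and deduce a $\widetilde\Omega(T^{2/3})$ bound for adversarial MDPs. We use their multi-scale random walk. The usual way of turning a switching cost into an MDP stores the previous arm in the state. This fails in our setting, where an arm is a long sequence of actions and the state must forget it at a geometric rate. Our replacement is an inductive argument similar in spirit to the electronic mail game of Rubinstein (1989).

Finally, Hu and Wager (2023) study off-policy evaluation in stationary, partially observed MDPs. We use their partial history importance weights in our upper bound. Their lower bound uses a hidden chain that rewards a long run of correct actions and is erased at the mixing rate, and one bit of our state plays the same role.

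## 2 Online Learning via Randomized Probes

Under Assumption 1, the expected loss of a policy at step $t$ is determined, up to an error $\rho^k$, by what it does at steps $t-k,\dots,t$. A short run of uniformly random actions therefore carries information about all policies at once. Such runs are costly, so the learner makes them rarely.

Split time into batches of length $B>k$, and play arbitrarily on any leftover steps. At the start of batch $i$, form the exponential weights
$$p_i(\pi)\propto\exp\Big(-\lambda\sum_{j<i}\widehat V_j(\pi)\Big).\tag{2}$$
Draw a policy from $p_i$, and draw a step $t$ uniformly from the last $B-k$ steps of the batch. Play uniformly random actions at steps $t-k,\dots,t$, and follow the drawn policy on the rest of the batch. Then, using the weights of Hu and Wager (2023), set
$$\widehat V_i(\pi)=(B-k)\,\ell_t(X_t,a_t)\prod_{s=t-k}^{t}A\,\pi(a_s\mid X_s).\tag{3}$$

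**Theorem 2.1.** *For all $N\ge2$ and $T\ge3$,*
$$\mathcal R_N(T)\le C\sqrt{\log T}\ \Psi(T,N).$$

The learner above attains the second term of $\Psi$. The first term is the batching bound of Arora et al. (2012), which we rederive for completeness. Taking $N=A^S$ gives the following.

**Corollary 2.2.** *For all $S\ge1$ and $T\ge3$, we have $\mathcal R^{\rm tab}_S(T)\le C\sqrt{\log T}\,S^\beta T^{1-\beta}$.*

**Remark 1.** The corollary extends to all randomized stationary policies, at the price of a factor $(\log T)^\beta$. If two policies are within $T^{-2}$ in total variation in every state, their trajectories can be coupled to agree with probability at least $1-1/T$. Their total losses then differ by at most one, and a net of this precision has $\log N\le CS\log T$.

### 2.1 Proof of Theorem 2.1

Let $V_i(\pi)$ be the sum of $\mu_t(\pi)$ over batch $i$. All our upper bounds use the following lemma. The lemmas are proved in Appendix B.

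**Lemma 2.3.** *Consider a learner that forms the weights (2) from nonnegative estimates $\widehat V_i$. Suppose that, conditionally on the history up to and including the first state of each batch $i$:*

1. *$|\mathbb E\widehat V_i(\pi)-V_i(\pi)|\le b$ for every $\pi$;*
2. *the learner's expected loss in the batch is at most $\sum_\pi p_i(\pi)V_i(\pi)+b$;*
3. *$\sum_\pi p_i(\pi)\,\mathbb E\widehat V_i(\pi)^2\le v$.*

*Then, for a suitable $\lambda$, the regret is at most $3bT/B+\sqrt{2v(T/B)\log N}+B$.*

We repeatedly use one consequence of Assumption 1. If $\pi$ is followed from step $s$ onward, starting in any state, then the expected loss at step $t\ge s$ is within $\rho^{t-s}$ of $\mu_t(\pi)$.

The bound $T$ is trivial. For the second term of $\Psi$, we may therefore assume $\log N\le T$. Set
$$\varepsilon=(\log N/T)^\beta,\qquad k=\lceil\tau\log(1/\varepsilon)\rceil,\qquad B=\lceil(k+1)/\varepsilon\rceil.$$
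Given $t$ and $X_{t-k}$, the product in (3) is the likelihood ratio of following $\pi$ to playing uniformly. It has mean one and is at most $A^{k+1}$. Hence condition 3 holds with $v=B^2A^{k+1}$, and the bias of (3) is at most $k+B\rho^k$.

The probe costs at most $k+1$. Each of the two stretches on which the drawn policy is followed costs at most $1/(1-\rho)$ more than the corresponding sum of $\mu_t$. Thus conditions 1 and 2 hold with $b=C(k+1)$.

Now $A^k\le A\varepsilon^{-\tau\log A}$ and $\log N=T\varepsilon^{3+\tau\log A}$. Lemma 2.3 bounds the regret by
$$CT\varepsilon+C\sqrt{k+1}\,T\varepsilon+B.$$
Since $k\le C\log T$ and $1/\varepsilon\le(2T)^{1/3}$, this is at most $C\sqrt{\log T}\,T\varepsilon$.

For the first term of $\Psi$, we may assume $N\le T$. Follow one policy $\pi_i\sim p_i$ throughout batch $i$, and let $\widehat V_i(\pi)$ be the observed batch loss times $\mathbf 1\{\pi=\pi_i\}/p_i(\pi)$. Lemma 2.3 applies with $b=1/(1-\rho)$ and $v=NB^2$. Taking $B=\lceil(T/N)^{1/3}\rceil$ completes the proof. ∎

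## 3 Lower Bounds for Learning with Unobserved Transitions

To reach average regret $\varepsilon$, the learner of Section 2 needs about $\varepsilon^{-3-\tau\log A}$ steps. This is a product of three factors:

- $\varepsilon^{-2}$ for averaging noise;
- $A^k\approx\varepsilon^{-\tau\log A}$ for guessing a sequence of actions;
- $\varepsilon^{-1}$ because probes must be rare.

One might expect the last two factors not to multiply. A system that forgets should be unable to notice a change in an action taken long ago, and so exploring long sequences should be nearly free. The next result shows that all three factors are needed.

**Theorem 3.1.** *There are constants $C$ and $T_0$, depending only on $A$ and $\tau$, such that the following hold for $T\ge T_0$, with $\kappa(T)=\exp(-C\sqrt{\log T}\,\log\log T)$.*

*(a) For every $N\ge2$, we have $\mathcal R_N(T)\ge\kappa(T)\,\Psi(T,N)$.*

*(b) For every $S\ge C\log T$, we have $\mathcal R_S^{\rm tab}(T)\ge\kappa(T)\min\{S^\beta T^{1-\beta},T\}$.*

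*Both bounds remain true if the kernels must satisfy (1) and the loss is a fixed, known function of the state alone.*

The threshold on $S$ has the right order: if $S=o(\log T)$, then Theorem 2.1 with $N=A^S$ gives regret $T^{2/3+o(1)}$.

### 3.1 Proof of Theorem 3.1

The main step is the following bound for a small state space.

**Proposition 3.2.** *Let $m\ge2$, $k=m^2$, $L=m(m+1)$, $2\le N\le A^k$ and $T\ge2L$. There are a space of $8k$ states, a loss function on it, and $N$ deterministic policies $\pi_u$ with the following property. For some joint distribution of an index $u$ and an environment satisfying (1), the expected loss of every learner exceeds that of $\pi_u$ by at least*
$$\frac{e^{-Cm\log m}}{\log T}\,\min\big\{T\rho^k,\ N^{1/3}T^{2/3}\big\}-1.\tag{4}$$

In the hard instance, the learner repeatedly enters a key with $k$ digits, and one key is slightly better than the others. We first build a game in which changing the key is costly. We then add feedback that is informative only when the key changes. Finally, we realize both in a mixing MDP.

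**The schedule.** Let $n=\lfloor(T-1)/L\rfloor$, so that $n\ge T/(2L)$. Divide steps $1,\dots,nL$ into $n$ *periods* of length $L$. Divide each period into $m$ *blocks* of length $m+1$. The first step of each block is an *audit* step, and the other $m$ steps are *regular*.

At each step the learner sees a query $q_t\in[k]$ and gives an answer $a_t\in[A]$. The $k$ regular steps of a period have queries $1,\dots,k$ in order. The answers to them in period $i$ form the key $K_i\in[A]^k$. Let
$$M=\#\{i\in\{2,\dots,n\}:K_i\ne K_{i-1}\}$$
be the number of changes of key. We set $q_1=1$. The other audit queries are random, as described next.

**The audit game.** Each regular step $r>L$ has a *chain*
$$r-L=s_0<s_1<\dots<s_m<s_{m+1}=r,$$
where $s_1,\dots,s_m$ are the audit steps between $r-L$ and $r$. Note that $q_{s_0}=q_r$. The chain carries two kinds of *tests*: a *check* $(r,j)$ for each $0\le j\le m$, and a *bet* $(r,j)$ for each $0\le j\le m-1$.

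A test $(r,j)$ *opens* at $s_j$, *closes* at $s_{j+1}$, and belongs to the block containing $s_j$. It closes either within that block or at the audit step just after it. A regular step opens tests of at most one chain, and an audit step opens tests of at most $k$ chains. Hence a block has at most $2m+2k\le3k$ tests.

Fix $0<\eta\le1/(3k^2)$. Each test $\theta$ has an independent, uniform secret $c_\theta\in[A]$. Independently of the secrets and across blocks, each block makes at most one of its tests *active*, choosing each with probability $\eta$. The learner is not told the secrets or the active tests. An active test $\theta=(r,j)$ is *triggered* if $q_{s_j}=q_r$ and $a_{s_j}=c_\theta$. The rules are as follows.

1. An audit query is drawn uniformly from $[k]$, except that a triggered bet $(r,j)$ forces $q_{s_{j+1}}=q_r$.
2. After each answer a fair bit $Z_t$ is drawn. The exception is that a triggered check $\theta=(r,j)$ forces $Z_{s_{j+1}}=1$ if $q_{s_{j+1}}=q_r$ and $a_{s_{j+1}}\ne c_\theta$.
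3. The learner then sees and pays a fee $F_t\in[0,2]$. At a regular step $r>L$,
$$F_r=Z_r+\sum_{j=0}^{m-1}w_j\,\mathbf 1\{a_r=c_{\mathrm{bet}(r,j)}\},\qquad w_j=(8k)^{j-m}.\tag{5}$$
The sum runs over all bets of the chain, whether or not they are active. At all other steps, $F_t=Z_t$.

The idea is that the queries leak information about future fees. If an answer is going to be penalized at step $r$, its digit is more likely to be asked again at the next audit. Not being asked again is therefore evidence that the old answer is safe, and changing it loses on average. Being asked again is evidence in the other direction. However, it also opens a new bet with a larger stake, while a check ties the new answer to the old one. At the end of the chain, the answers are close enough in time to be compared directly.

No answer has to be stored for more than $m+1$ steps. Nevertheless, the game penalizes inconsistency across $L$ steps.

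**Lemma 3.3.** *Let $\gamma=\eta(8k)^{-m}/(2A)$. There is a number $F^*$ such that every randomized strategy in the audit game satisfies*
$$\mathbb E\sum_{t\le nL}F_t\ge F^*+\gamma\,\mathbb EM.$$
*For each fixed $u\in[A]^k$, the strategy $a_t=u_{q_t}$ has expected total fee exactly $F^*$.*

**Hiding the best key.** We next use the random walk of Dekel et al. (2014). Let $D=\lfloor\log_2n\rfloor+1$ and $\sigma=1/(32D)$. For $i\ge1$, let $i^-$ be $i$ minus the largest power of two dividing $i$. Set $W_0=0$ and $W_i=W_{i^-}+\xi_i$, with independent $\xi_i\sim\mathcal N(0,\sigma^2)$.

Fix a set $U\subseteq[A]^k$ of $N$ keys, and draw $u$ uniformly from $U$. At the end of period $i$, the learner sees $Y_i$ and pays $\varphi(Y_i)$, where
$$Y_i=W_i-\varepsilon\mathbf 1\{K_i=u\},\qquad\varphi(y)=\min\big\{\tfrac34,\max\{\tfrac14,\tfrac12+y\}\big\}.$$
The following is their switching-cost argument, in the form we need.

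**Lemma 3.4.** *Suppose that $0<\gamma\le1$, $1/n\le\varepsilon\le1/8$ and $\varepsilon\le(\gamma N/n)^{1/3}/(32D)$. Every randomized rule that chooses $K_i$ from $Y_1,\dots,Y_{i-1}$ satisfies*
$$\mathbb E\Big[\gamma M+\sum_{i\le n}\big(\varphi(Y_i)-\varphi(W_i-\varepsilon)\big)\Big]\ge\frac{\varepsilon n}8.$$

**Realizing the game as an MDP.** In the *combined game*, the learner plays the audit game and also receives the $Y_i$. The pair $(u,W)$ is independent of the randomness of the audit game. Consider the states $(q,y,\bar g,\bar h)\in[k]\times\{0,1\}^3$, with loss $y$. Let $\pi_u$ be the policy that plays $u_q$ in such a state.

**Lemma 3.5.** *Let $\delta=\rho/(4L)$, $\eta=\delta^{m+1}/(3k)$ and $0<\varepsilon\le\rho^L/8$. There is a random environment on this state space, drawn jointly with $u$ and always satisfying (1), with the following property. Every learner induces a randomized strategy in the combined game, and its expected total loss is*
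$$\frac\delta3\,\mathbb E\Big[\sum_{t\le nL}F_t+\sum_{i\le n}\varphi(Y_i)\Big].\tag{6}$$
*The expected total loss of $\pi_u$ is given by (6) with the answers $a_t=u_{q_t}$.*

*Proof of Proposition 3.2.* Take $\delta$ and $\eta$ as in Lemma 3.5. Since $\delta\le1/k$, we have $\eta\le1/(3k^2)$. Take $\gamma$ as in Lemma 3.3, and set
$$\varepsilon=\min\Big\{\frac{\rho^L}8,\ \frac{(\gamma N/n)^{1/3}}{32D}\Big\}.$$
We have $\gamma\ge e^{-Cm\log m}$, $\rho^L=\rho^k\rho^m$, $n\ge T/(2L)$ and $D\le C\log T$. So, for a large enough constant in (4), that expression is at most $\delta\varepsilon n/24-1$. If $\varepsilon n<1$, this is negative, and an environment with zero loss suffices. Assume then that $\varepsilon n\ge1$.

Conditionally on $(u,W)$, each $Y_i$ is a function of the learner's own answers. The learner is therefore playing the audit game, and Lemma 3.3 applies. Conversely, the rules of the audit game do not involve $(u,W)$. Its randomness can thus be treated as part of the rule that chooses the $K_i$, and Lemma 3.4 applies. By (6), the learner's expected loss exceeds that of $\pi_u$ by at least
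$$\frac\delta3\,\mathbb E\Big[\gamma M+\sum_{i\le n}\big(\varphi(Y_i)-\varphi(W_i-\varepsilon)\big)\Big]\ge\frac{\delta\varepsilon n}{24}.\qquad∎$$

**Choosing the parameters.** Let $m=\lceil\sqrt{\beta\tau\log T}\,\rceil$, and write $k(T)=m^2$. Then
$$\beta\tau\log T\le k(T)\le\beta\tau\log T+C\sqrt{\log T}.$$
Since $\beta\tau\log A=1-3\beta$, it follows that
$$A^{k(T)/3}\,T^{2/3}\ge T^{1-\beta},\qquad T\rho^{k(T)}\ge T^{1-\beta}e^{-C\sqrt{\log T}}.$$
Apply Proposition 3.2 with $\min\{N,A^{k(T)}\}$ keys. For all $T$ above a constant $T_1\ge16$, it gives regret at least
$$\kappa(T)\min\{T^{1-\beta},\,N^{1/3}T^{2/3}\}.\tag{7}$$

To obtain the dependence on $S$ and $\log N$, let $1\le J\le T/T_1$ be an integer and let $T'=\lfloor T/J\rfloor$. Run $J$ independent copies of the instance for horizon $T'$ in succession. Each copy uses all $A^{k(T')}$ keys and has its own set of states.

At the last step of a copy, every state moves to the initial state of the next copy. After the last copy, the process stays in a state of loss zero. States outside the current copy are unreachable, and we give them the transition law $\nu_t$. Condition (1) is preserved.

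Choosing one key per copy defines a deterministic stationary policy. There are at most $A^{Jk(T)}$ such policies, on at most $8Jk(T)$ states. The history before a copy is independent of that copy, so the lower bounds add. The regret is therefore at least
$$J\kappa(T')\,(T')^{1-\beta}\ge\tfrac12\,\kappa(T)\,J^\beta T^{1-\beta}.\tag{8}$$

For part (b), take $J=\lfloor\min\{S/(8k(T)),\,T/T_1\}\rfloor$, and pad the state space with unreachable states. For part (a) with $N\ge A^{k(T)}$, take $J=\lfloor\min\{\log N/(k(T)\log A),\,T/T_1\}\rfloor$. For part (a) with $N<A^{k(T)}$, use (7) and $\log N\le C\log T$. In each case we lose a factor of at most $C\log T$, which is absorbed by enlarging the constant in $\kappa$. This proves Theorem 3.1. ∎

### 3.2 Comparison with Exogenous Advice

In the audit game, the learner's answers influence later queries, and hence the actions that the policies recommend. This feature cannot be removed.

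**Definition 1.** A class $\Pi$ of deterministic policies gives *exogenous advice* in an environment if there are fixed maps $\alpha_t:\Pi\to[A]$ such that $\pi(X_t)=\alpha_t(\pi)$ almost surely for all $t$ and $\pi$, whatever the learner does.

This holds, for example, if the policies read only a context that the adversary fixed in advance. The rest of the state may still depend on past actions. The learner finds out $\alpha_t$ at step $t$ by evaluating the policies at $X_t$.

**Theorem 3.6.** *Let $\beta'=1/\max\{3,\,2+\tau\log A\}$ and $T\ge3$. For every class of $N\ge2$ deterministic policies, there is a learner whose regret is at most $C(\log T)(\log N)^{\beta'}T^{1-\beta'}$ whenever Assumption 1 holds and the advice is exogenous.*

Since $\beta'>\beta$, no family of instances with exogenous advice can prove Theorem 3.1. The learner in Theorem 3.6 explores cheaply by switching among policies that have recently agreed. Koren et al. (2017) use such resampling on a fixed tree of arms, and obtain the analogous exponent for bandits with movement costs. Here the tree changes at every step. The proof is in Appendix A.

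## 4 Discussion

We have determined the regret exponent for mixing MDPs whose adversarial transitions are not revealed. When the kernels are revealed, the mixing time affects only the constant in front of $\sqrt T$. When they are hidden, it enters the exponent through $\tau\log A$, and the learner can do essentially no better than occasional runs of random actions. Since the lower bound uses a known loss function, this gap is due entirely to the missing feedback on transitions.

Three questions remain. First, our bounds differ by a factor $\exp(O(\sqrt{\log T}\log\log T))$, and we do not know the correct lower-order term. Second, our learner is tuned using $\tau$, and we have not studied the cost of adapting to it. Third, its running time is linear in the number of policies, so our results concern statistical complexity only.

## A Proof of Theorem 3.6

We may assume $\log N\le T$. Set $\varepsilon=(\log N/T)^{\beta'}$, $k=\lceil\tau\log(1/\varepsilon)\rceil+1$ and $B=\lceil\rho^{-k}\rceil$. We apply Lemma 2.3. Fix a batch, number its steps $1,\dots,B$, and write $p$ for its weights.

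**The learner.** Call two policies $(t,j)$-equivalent if their advice agrees at all steps $s$ with $\max\{t-j,0\}<s\le t$. Let $Q_{t,j}$ be the Markov kernel on $\Pi$ that resamples from $p$ within the current equivalence class. It is an orthogonal projection in $L^2(p)$ of rank at most $A^j$. Its range grows with $j$, and for $j=0$ it consists of the constants.

The learner draws $\pi_1\sim p$ and plays $\alpha_t(\pi_t)$ at step $t$. It then draws an independent level $H_t\in\{0,\dots,k\}$ with $\mathbb P(H_t\le j)=\rho^{k-j}$, and draws $\pi_{t+1}\sim Q_{t,H_t}(\pi_t,\cdot)$. Its estimate is
$$\widehat V(\pi)=\sum_{t=1}^B\ell_t(X_t,a_t)\,\frac{Q_{t,k}(\pi_t,\pi)}{p(\pi)}.$$
Because the advice is exogenous, the chain $(\pi_t)$ is independent of the transition noise. Given the levels, each $\pi_t$ has law $p$, so each ratio in $\widehat V(\pi)$ has mean one.

**Bias.** Let $z_t$ be the maximum of $0$ and the numbers $s-H_s$ for $s<t$. By induction on $t$, the actions played at steps $z_t+1,\dots,t$ agree with the advice of $\pi_t$. Condition on the chain and the levels. For every $\pi$ that is $(t,k)$-equivalent to $\pi_t$, the expected loss at step $t$ is then within $\rho^{k-1}+\rho^{t-z_t-1}$ of $\mu_t(\pi)$. This error bound depends only on the levels. Moreover,
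$$\sum_{t=1}^B\rho^{t-z_t-1}\le\frac{1+\sum_s\rho^{H_s}}{1-\rho},\qquad\mathbb E\rho^{H_s}\le(k+1)\rho^k.$$
Hence conditions 1 and 2 of Lemma 2.3 hold with $b=Ck$.

**Second moment.** Let $\bar Q_s=\mathbb EQ_{s,H_s}$. Bound the losses by one, and use the identity $p(\pi')Q_{t,k}(\pi',\pi)=p(\pi)Q_{t,k}(\pi,\pi')$. The term of $\sum_\pi p(\pi)\mathbb E\widehat V(\pi)^2$ indexed by steps $t$ and $t+h$ is then at most
$$\operatorname{Tr}\big(Q_{t,k}\,\bar Q_t\cdots\bar Q_{t+h-1}\,Q_{t+h,k}\big).$$
Each $\bar Q_s$ is an average of nested projections. Its nonzero eigenvalues are $1$, once, and $\mathbb P(H_s\ge j)=1-\rho^{k-j+1}$ with multiplicity at most $A^j$, for $1\le j\le k$. For $h\ge1$, Hölder's inequality for Schatten norms bounds the trace by
$$\prod_{s=t}^{t+h-1}\|\bar Q_s\|_{h}\le1+\sum_{j=1}^kA^j(1-\rho^{k-j+1})^h.$$
The right side also bounds the trace for $h=0$. Summing over pairs of steps gives condition 3 with
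$$v=B^2+2B\sum_{j=1}^kA^j\rho^{j-k-1}\le CkB^2\max\{1,(A\rho)^k\}\le CkB^2\varepsilon^{3-1/\beta'}.$$
Finally, $1/\varepsilon\le B\le C/\varepsilon\le CT\varepsilon$ and $\log N=T\varepsilon^{1/\beta'}$. Lemma 2.3 gives regret at most $CkT\varepsilon$, and $k\le C\log T$. ∎

## B Proof of Technical Lemmas

### B.1 Proof of Lemma 2.3

The claim is trivial if $B>T$. Otherwise there are $n=\lfloor T/B\rfloor\ge1$ batches. The standard inequality for exponential weights with nonnegative losses (see Auer et al., 2002) states that, for every $\pi$,
$$\sum_{i\le n}\langle p_i,\widehat V_i\rangle-\sum_{i\le n}\widehat V_i(\pi)\le\frac{\log N}\lambda+\frac\lambda2\sum_{i\le n}\langle p_i,\widehat V_i^2\rangle.$$
Take expectations and set $\lambda=\sqrt{2\log N/(nv)}$. Replacing $\widehat V_i$ by $V_i$ on the left costs at most $2nb$. Condition 2 adds $nb$, and the leftover steps add at most $B$. ∎

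### B.2 Proof of Lemma 3.3

Fix a strategy. The *record* of the game consists of all secrets, queries, answers and bits $Z_t$. Let $\mathbb P$ be its law. For a block $\mathcal B$, let $\mathbb P_{\mathcal B}$ be its law given that $\mathcal B$ has no active test. For a test $\theta$ of that block, let $\mathbb P_\theta$ be its law given that $\theta$ is active.

**Comparing the laws.** The secrets, the learner's random seed and the active tests of the other blocks have the same distribution under $\mathbb P_\theta$ and $\mathbb P_{\mathcal B}$. Given these, the record is generated sequentially, and the two laws use the same conditional distribution for every variable but one.

For a bet $\theta=(r,j)$, that variable is $q_{s_{j+1}}$. Only a test of $\mathcal B$ can force this query, so under $\mathbb P_{\mathcal B}$ it is uniform given the past. Hence
$$\frac{d\mathbb P_\theta}{d\mathbb P_{\mathcal B}}=1+\mathbf 1\{q_{s_j}=q_r,\ a_{s_j}=c_\theta\}\big(k\mathbf 1\{q_{s_{j+1}}=q_r\}-1\big)\le k.\tag{9}$$
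For a check, the variable is $Z_{s_{j+1}}$. It is fair under $\mathbb P_{\mathcal B}$, so the density is at most $2\le k$. A block has at most $3k$ tests, and $\eta\le1/(3k^2)$. Therefore, for every block,
$$\tfrac12\,\mathbb P\le\mathbb P_{\mathcal B}\le2\,\mathbb P.\tag{10}$$

**The excess fee.** Let $F^*$ be the total fee obtained by replacing each $Z_t$ by $1/2$ and each indicator in (5) by $1/A$. We split $\mathbb E\sum_tF_t-F^*$ into one contribution per test.

Fix a chain ending at $r$. Write $d=q_r$, which is deterministic, and let $\mathcal B_j$ be the block containing $s_j$. For $0\le j\le m$, define
$$E_j=\{q_{s_j}=q_{s_{j+1}}=d,\ a_{s_j}\ne a_{s_{j+1}}\},\qquad I_j=\{q_{s_j}=d,\ a_{s_j}\ne a_r\}.$$
Then $I_m=E_m$ and $I_0=\{a_{r-L}\ne a_r\}$.

Consider first the check $\theta=(r,j)$. All tests that close at a given step belong to one block, so at most one check can force a given bit. The contribution of $\theta$ is thus half the probability that it forces its bit, namely $\frac\eta2\mathbb P_\theta(E_j,\ a_{s_j}=c_\theta)$. This event is determined before $Z_{s_{j+1}}$ is drawn, so it has the same probability under $\mathbb P_{\mathcal B_j}$. Under that law $c_\theta$ is never used. The check therefore contributes
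$$\frac\eta{2A}\,\mathbb P_{\mathcal B_j}(E_j).\tag{11}$$

Consider next the bet $\theta=(r,j)$, which contributes $w_j\,\mathbb E[\mathbf 1\{a_r=c_\theta\}-1/A]$. If $\theta$ is not active, then $c_\theta$ is first used in $F_r$. It is then independent of all queries and answers up to and including $a_r$. So only the event that $\theta$ is active contributes.

Apply (9), and average over $c_\theta$ using the same independence under $\mathbb P_{\mathcal B_j}$. The contribution becomes
$$\frac{\eta w_j}A\,\mathbb E_{\mathcal B_j}\Big[\mathbf 1\{q_{s_j}=d\}\Big(1-\frac1A-\mathbf 1\{a_r\ne a_{s_j}\}\Big)\big(k\mathbf 1\{q_{s_{j+1}}=d\}-1\big)\Big].$$
The last factor has mean zero given $q_{s_j}$, so the constant $1-1/A$ drops out. The bet therefore contributes
$$\frac{\eta w_j}A\Big(\mathbb P_{\mathcal B_j}(I_j)-k\,\mathbb P_{\mathcal B_j}\big(I_j\cap\{q_{s_{j+1}}=d\}\big)\Big).\tag{12}$$

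If $a_t=u_{q_t}$ for a fixed $u$, then none of the events $E_j$ and $I_j$ can occur. Both (11) and (12) vanish, which proves the second claim of the lemma.

**Summing along a chain.** If $a_{s_j}\ne a_r$, then $a_{s_{j+1}}$ differs from at least one of them. Hence
$$I_j\cap\{q_{s_{j+1}}=d\}\subseteq E_j\cup I_{j+1}.$$
By (10)–(12), the tests of the chain contribute at least $\eta/A$ times
$$\frac14\sum_{j=0}^m\mathbb P(E_j)+\sum_{j=0}^{m-1}w_j\Big(\frac12\mathbb P(I_j)-2k\,\mathbb P(E_j)-2k\,\mathbb P(I_{j+1})\Big).$$
We collect the coefficients.

- For $j<m$, the coefficient of $\mathbb P(E_j)$ is $1/4-2kw_j\ge0$.
- The coefficient of $\mathbb P(E_m)=\mathbb P(I_m)$ is $1/4-2kw_{m-1}=0$.
- For $1\le j<m$, the coefficient of $\mathbb P(I_j)$ is $w_j/2-2kw_{j-1}=w_j/4>0$.
- The coefficient of $\mathbb P(I_0)$ is $w_0/2$.

The chain thus contributes at least $\gamma\,\mathbb P(a_{r-L}\ne a_r)$. Every change of key changes the answer at some regular step, so summing over $r$ proves the lemma. ∎

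### B.3 Proof of Lemma 3.4

Let $\Lambda=\lfloor\varepsilon n/\gamma\rfloor\ge1$. Define a *truncated* rule that imitates the given one until it is about to make its $\Lambda$-th change, and keeps its current key from then on. Let $\mathbb Q_u$ be the law of the keys and observations of the truncated rule when the best key is $u$. Let $\mathbb Q_0$ be their law when $Y_i=W_i$ for all $i$. Put $Y_0=0$, and let $K_0$ be a dummy value distinct from every key.

Given the past and $K_i$, the increment $Y_i-Y_{i^-}$ is Gaussian with variance $\sigma^2$. Its mean is zero under $\mathbb Q_0$, and $-\varepsilon(\mathbf 1\{K_i=u\}-\mathbf 1\{K_{i^-}=u\})$ under $\mathbb Q_u$. The chain rule gives
$$\sum_{u\in U}\mathrm{KL}(\mathbb Q_0\,\|\,\mathbb Q_u)\le\frac{\varepsilon^2}{\sigma^2}\,\mathbb E_{\mathbb Q_0}\#\{i:K_i\ne K_{i^-}\}.$$

If $K_i\ne K_{i^-}$, then the interval $(i^-,i]$ contains an index $j$ with $K_j\ne K_{j-1}$. The truncated rule has at most $\Lambda$ such indices, counting $j=1$. Intervals $(i^-,i]$ of the same length are disjoint, and there are at most $D$ lengths. Each index thus lies in at most $D$ intervals. Therefore
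$$\frac1N\sum_{u\in U}\mathrm{KL}(\mathbb Q_0\,\|\,\mathbb Q_u)\le\frac{\varepsilon^2D\Lambda}{\sigma^2N}\le\frac{32^2D^3\varepsilon^3n}{\gamma N}\le\frac1{32}.$$
By the inequalities of Pinsker and Jensen, the average total variation distance between $\mathbb Q_0$ and $\mathbb Q_u$ is at most $1/8$.

At most one key can be used in more than $n/2$ periods. So the truncated rule uses the best key that often with probability at most $1/N+1/8\le5/8$. The two rules coincide when $M<\Lambda$. Hence, with probability at least $3/8$, the original rule either has $M\ge\Lambda$ or misses $u$ in at least $n/2$ periods.

Each $W_i$ is a sum of at most $D$ increments, so
$$\mathbb P\Big(\max_i|W_i|>\tfrac18\Big)\le2n\exp\Big(-\frac1{128D\sigma^2}\Big)=2ne^{-8D}\le\frac18.$$
Outside this event, each period with $K_i\ne u$ contributes exactly $\varepsilon$ to the sum in the lemma. Also, $\gamma\Lambda\ge\varepsilon n/2$. The quantity inside the expectation is therefore at least $\varepsilon n/2$ with probability at least $1/4$. It is always nonnegative, since $\varphi$ is nondecreasing, and the claim follows. ∎

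### B.4 Proof of Lemma 3.5

Let $\rho'=\rho-2\delta=\rho(1-1/(2L))$. Bernoulli's inequality gives
$$(\rho')^{L-1}\ge\rho^L/2\ge4\varepsilon.\tag{13}$$
For a test $\theta$, let $|\theta|\le m+1$ be its closing step minus its opening step.

**What is drawn in advance.** The adversary independently draws:

- the key $u$, the walk $W$ and the secrets $c_\theta$;
- a fair bit $Z_t^0$ for each step;
- at most one *selected* test per block, choosing $\theta$ with probability $\eta\delta^{-|\theta|}$;
- a uniform mask $\omega_t\in\{0,1\}^2$ for each $t\ge2$.

The selection is possible because the probabilities in a block sum to at most $3k\eta\delta^{-(m+1)}=1$. Set $\omega_1=(0,0)$, and let the initial state be $(1,0,0,0)$.

At step $t$, the kernel decodes the last two coordinates of the state as $(g_t,h_t)=(\bar g_t,\bar h_t)\oplus\omega_t$. The bit $g_t$ tracks whether the current key has been correct so far. The bit $h_t$ tracks whether the current test was triggered.

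**The kernels.** For $t\le nL$, the kernel $P_t$ tosses three independent coins: $e_t^g\sim\mathrm{Bernoulli}(\rho')$ and $e_t^h,e_t^y\sim\mathrm{Bernoulli}(\delta)$. If the block containing $t$ has a selected test, call it $\theta=(r,j)$, with opening step $s$ and closing step $s'$. The next state is generated as follows.

1. If $t$ starts a period, $g_{t+1}=e_t^g$. At any other audit step, $g_{t+1}=e_t^gg_t$. At a regular step, $g_{t+1}=e_t^gg_t\mathbf 1\{a_t=u_{q_t}\}$.
2. If $t=s$, then $h_{t+1}=e_t^h\mathbf 1\{q_t=q_r,\ a_t=c_\theta\}$. If $s<t<s'$, then $h_{t+1}=e_t^hh_t$. In all other cases, $h_{t+1}=0$.
3. If $t+1$ is regular, $q_{t+1}$ follows the schedule. Otherwise $q_{t+1}=q_r$ when $\theta$ is a bet and $h_{t+1}=1$, and $q_{t+1}$ is uniform in all other cases.
4. Set $Z_t=1$ if a selected check closes at $t$, the bit $h_t$ is one, $q_t$ is the digit of that check's chain, and $a_t$ differs from that check's secret. Otherwise set $Z_t=Z_t^0$. Compute $F_t$ as in the audit game.
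5. Let $y_{t+1}$ be $e_t^y$ times a fresh Bernoulli variable with mean $(F_t+G_t)/3$. Here $G_t=0$ unless $t=iL$ ends a period, in which case
$$G_t=\varphi(W_i)-g_t\mathbf 1\{a_t=u_k\}\,\frac{\varphi(W_i)-\varphi(W_i-\varepsilon)}{(\rho')^{L-1}}.$$

By (13), $G_t\in[0,3/4]$, so the mean in step 5 is a probability. The next state consists of $q_{t+1}$, $y_{t+1}$ and $(g_{t+1},h_{t+1})\oplus\omega_{t+1}$. For $t>nL$, every state moves to $(1,0,0,0)$. Given the advance draws, each $P_t$ depends only on the current state and action, as Model 1 requires.

**Mixing.** If all three coins are zero, then $g_{t+1}=h_{t+1}=y_{t+1}=0$, and the query is scheduled or uniform. The law of the next state then does not depend on the current state or action. This happens with probability
$$(1-\rho')(1-\delta)^2\ge(1-\rho+2\delta)(1-2\delta)=1-\rho+2\delta(\rho-2\delta)\ge1-\rho.$$
Hence (1) holds.

**What the learner sees.** Call a test active if it is selected and the $|\theta|$ coins $e_t^h$ with $s\le t<s'$ all equal one. Each test is active with probability $\eta$. Different blocks use disjoint coins, so their active tests are independent. At the closing step of a selected test, $h_t=1$ exactly when the test is active and triggered. The queries and fees therefore follow the rules of the audit game.

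Each mask is uniform and is used only to encode and decode one state. We may therefore generate the displayed pairs $(\bar g_t,\bar h_t)$, for $2\le t\le nL+1$, as fresh uniform bits and define the masks from them. These bits are independent of all other draws, and so amount to private randomness for the learner.

With this representation, the coins $e_t^g$ affect the learner's observations only through the bits $y_{iL+1}$. Indeed, $g_{iL}\mathbf 1\{a_{iL}=u_k\}$ equals $\mathbf 1\{K_i=u\}$ times a product of $L-1$ of these coins, and different periods use different coins. Averaging over the product replaces $G_{iL}$ by $\varphi(Y_i)$. So $y_{t+1}$ can be generated as a fresh Bernoulli variable with mean
$$\frac\delta3\big(F_t+\varphi(Y_i)\big)\quad\text{if }t=iL,\qquad\frac\delta3F_t\quad\text{otherwise}.$$

A player of the combined game knows these means, and can thus simulate every state that the MDP learner sees. Summing the means over $t\le nL$ gives (6). The argument holds conditionally on $u$, so it also applies to $\pi_u$. ∎
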